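# Lower Bounds on Universal Identification Sequences for Read-once Majority and NAND Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A *universal identification sequence* for a class of Boolean functions is a fixed list of instances whose labels determine any function in the class. Goldman, Kearns and Schapire proved that two classes of logarithmic-depth read-once formulas have such sequences of polynomial length. We ask how short these sequences can be for formulas with $n$ variables and depth at most $h$.

For three-input majority gates with negations, we show that the optimal length is $n2^h$, up to a factor polylogarithmic in $n$, whenever $\frac23\log n\le h\le n/4$. For positive two-input NAND formulas it is $n\phi^h$ in the same sense whenever $1.05\log n\le h\le n/4$, where $\phi$ is the golden ratio. At smaller depths our bounds leave a small gap in the exponent. The main tool is a construction that fits any labeling of $t$ well-separated instances by a read-once formula of nearly linear size, given enough variables.

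## 1 Introduction

Goldman, Kearns and Schapire [8] showed that a read-once majority formula of depth $h$ can be exactly identified from $O(4^h\log n)$ uniform examples. They deduced that one fixed sequence of instances identifies all such formulas. Their sequence has length $O(4^h r\log n)$, where $r=\min\{n,3^h\}$ bounds the size of a formula. They proved similar results for NAND formulas. In this paper we study how much shorter these sequences can be made. Equivalently, we study how many membership queries a deterministic non-adaptive learner needs.

There are two evident obstacles. The class has $2^{\Omega(r)}$ members, so $\Omega(r)$ instances are needed. Also, a variable at depth $h$ matters on only a $2^{-h}$ fraction of the instances, which leads to a lower bound of $2^h$ (compare [8, Section 7]). We show that, unless the depth is close to the least possible for the size, *these two costs multiply*.

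Let $\phi=(1+\sqrt5)/2$ and $\psi=1/\phi$. For $1\le h\le n/4$ and an absolute constant $C$, we obtain the following bounds on the optimal length.

| Gates | Range | Lower bound | Upper bound |
|---|---|---|---|
| MAJ | $h\ge\frac23\log n$ | $\Omega(n2^h/\log^C n)$ | $O(n2^h\log n)$ |
| MAJ | $n\ge3^h$ | $\Omega((3+2\sqrt2)^h/h^C)$ | $O(6^h\log n)$ |
| NAND | $h\ge1.05\log n$ | $\Omega(n\phi^h/\log^C n)$ | $O(n\phi^h\log n)$ |
| NAND | $n\ge2^h$ | $\Omega((1+\sqrt\psi)^{2h}/h^C)$ | $O((2\phi)^h\log n)$ |

The upper bounds follow quickly from [8], and our contribution is the lower bounds. The second and fourth rows are not tight: the bases are about $5.83$ against $6$, and $3.19$ against $3.24$. Even so, for $n=3^h$ a universal sequence must be polynomially longer than the random sample that identifies any one target.

To defeat a given sequence, we construct a formula with a leaf that matters on none of its instances. Small subformulas along the path to this leaf dispose of all but roughly a $2^{-h}$ fraction of the instances. The difficulty is to dispose of the remaining $t$ instances using only about $t$ more leaves. These instances are arbitrary, and we can neither reuse a variable nor use a constant. Counting yields two formulas that agree on the instances, but we need two on *disjoint* variables. We obtain them by a boosting procedure in which the weak hypotheses improve as the set of instances shrinks.

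Adaptive learning of read-once formulas was studied by Angluin, Hellerstein and Karpinski [3]; see Bshouty [5] for a survey of learning from membership queries. In the non-adaptive setting, nearly tight bounds for group testing and monotone DNF come from cover-free families [7, 1]. Those arguments use large conjunctions and disjunctions, which our classes lack. For the classes of [8], we know of no earlier lower bound beyond the two separate obstacles above.

Several ingredients of our proof are borrowed. Giving a third hypothesis the instances on which two others disagree is Schapire's idea [11], and our final amplification is Valiant's [12]. The noise sensitivity of recursive majority is well known [9]. Using high entrywise powers of a Gram matrix to find weak hypotheses follows Bubeck, Eldan, Lee and Mikulincer [6]; see also [2, 10] on the expressive power of weak hypotheses and on memorization. The networks in those works may reuse their inputs. Finally, Lemma 4.1 uses Awerbuch's ball-growing argument [4].

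## 2 Preliminaries

A *majority formula* has three-input MAJ gates and literals at its leaves. A *NAND formula* has two-input NAND gates and unnegated variables at its leaves. A formula is *read-once* if no variable is repeated, and its *size* is its number of leaves.

Let $U_{\rm MAJ}(n,h)$ be the least length of a list of instances on which any two inequivalent read-once majority formulas with $n$ variables and depth at most $h$ differ somewhere. Define $U_{\rm NAND}(n,h)$ likewise. We write $\log$ for the binary logarithm and $H$ for binary entropy.

We use the following result from [8] (Theorems 3.3, 3.7, 4.3 and 4.5, with the algorithms of Theorems 3.8 and 4.6). For an absolute constant $c>0$, a deterministic procedure recovers any read-once majority formula $f$ of depth at most $h$ from estimates of quantities $\Pr[f\text{ is true}\mid E]$. The events $E$ are chosen by the procedure and have probability at least $c$ under the uniform distribution. Any estimates accurate to $c2^{-h}$ suffice. The same holds for NAND formulas, with accuracy $c\psi^h$, when each variable is independently true with probability $\psi$.

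**Lemma 2.1** *For $n\ge2$,*
$$U_{\rm MAJ}(n,h)=O(2^h\min\{n,3^h\}\log n),\qquad U_{\rm NAND}(n,h)=O(\phi^h\min\{n,2^h\}\log n).$$

**Proof:** If two majority formulas differ with probability less than $c^22^{-h}$, then exact answers for one are valid estimates for the other, so they are equivalent. There are $n^{O(r)}$ formulas of size at most $r$. A union bound over pairs shows that $O(2^hr\log n)$ random instances suffice. The NAND case is identical. ∎

Lists of instances may have repetitions. We treat their entries as distinct elements and use set notation. The *distance* between two instances is the fraction of variables on which they differ. Discarding a $\zeta$ fraction of the variables changes a distance by at most $\zeta$. If $z$ leaves receive independent uniform variables from a set $V$, some variable is repeated with probability at most $z^2/|V|$.

Let $P$ be a list of at most $t$ instances. For $u\in\mathbb R^P$ and $S\subseteq P$, write $u(S)=\sum_{x\in S}u(x)$. Given a threshold $\lambda$, call an ordered pair *near* if its distance is at most $\lambda$, and *far* otherwise. Put
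$$Q(u)=\sum_{(x,x')\text{ near}}u(x)u(x'),\qquad \nu(S)=Q(\mathbf 1_S).$$
Every pair $(x,x)$ is near. Hence $\nu(S)\ge|S|$, and $Q(u)\ge u(P)^2/t$ for $u\ge0$.

**Lemma 2.2** *Let $\mathcal G\subset\mathbb R^P$ be finite, and let $c,\delta>0$.*

*(a) Suppose that for each $u\ge0$ some $G\in\mathcal G$ has $\langle u,G\rangle\ge c\sqrt{Q(u)}$. Then for each $S$ the convex hull of $\mathcal G$ contains an $m$ with $m\ge c/(2\sqrt t)$ everywhere and $m(S)\ge c\sqrt{\nu(S)}/2$.*

*(b) Suppose that for each $S$ the hull contains an $m\ge0$ with $m(S)\ge\delta|S|$. Then it contains an $m$ with $m\ge\delta/(1+\ln t)$ everywhere.*

**Proof:** By separation, the hull meets a nonempty, closed, convex, upward-closed set $\mathcal K$ provided that $\max_G\langle u,G\rangle\ge\inf_{m\in\mathcal K}\langle u,m\rangle$ for all $u\ge0$.

For (a), the set $\{m\ge c/\sqrt t\}$ has infimum $cu(P)/\sqrt t$. For nonempty $S$, the set $\{m\ge0,\ m(S)\ge c\sqrt{\nu(S)}\}$ has infimum $c\sqrt{\nu(S)}\min_Su$. Both are at most $c\sqrt{Q(u)}$. Average the two resulting vectors, or use the first if $S$ is empty.

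For (b), sort $u$ so that $u_1\ge u_2\ge\cdots$. Some $k$ has $ku_k\ge u(P)/(1+\ln t)$. Apply the hypothesis to the first $k$ instances. ∎

## 3 Fitting instances with read-once majority formulas

In this section and the next, truth values are $\pm1$. Our aim is a small read-once formula that accepts all the given instances, assuming no two are nearly complementary. We rely on the identity
$$\mathrm{MAJ}(A,B,F)=\tfrac12A+\tfrac12B+\mathbf 1[A\ne B]\,F.\tag{1}$$
We first find a very small formula whose sum over a given set $S$ is roughly $\sqrt{|S|}$. If $A$ and $B$ disagree on half of $S$, then (1) multiplies this advantage by $1+1/\sqrt2$. Most of the work is in ensuring that they do.

Let $R_\ell$ be the complete ternary formula of depth $\ell$ whose leaves are independent uniform literals over $V$. Let $K_\ell$ be the $\ell$-fold iterate of $\rho\mapsto(3\rho+\rho^3)/4$. It is an odd polynomial of degree $3^\ell$ whose coefficients are nonnegative and sum to 1.

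**Lemma 3.1** *If $x,x'$ have distance $(1-\rho)/2$ on $V$, then $\mathbf E[R_\ell(x)R_\ell(x')]=K_\ell(\rho)$. For $v,\eta\in(0,\frac12]$, we have $K_\ell(1-v)\le\eta$ once $\ell$ exceeds some $O(\log(1/(v\eta)))$.*

**Proof:** The first claim follows by induction from $\mathrm{MAJ}(A,B,F)=(A+B+F-ABF)/2$, since the three subformulas are independent and have mean zero. For the second, one iteration multiplies $1-\rho$ by at least $9/8$ when $\rho\ge\frac12$. It multiplies $\rho$ by at most $13/16$ when $0\le\rho\le\frac12$. ∎

Fix $\theta\in(0,\frac12]$, on which constants may depend, and put
$$\kappa=2H(\theta)-\theta,\qquad \sigma=H(\theta)+1-\theta .$$
Then $0<\kappa\le\sigma$. Let $t\ge1$, $L\ge2+\log t$ and $0<\gamma\le\frac12$. Let $P$ consist of at most $t$ instances in $\{\pm1\}^N$, with all distances at most $1-\gamma$. We choose the following parameters.

- Let $w(i,j)=\binom{i+j}{j}2^{-j}$. Let $q$ be the least positive integer for which $b=\lfloor\theta q\rfloor$ and $a=q-b$ satisfy $2^bw(a,b)^2\ge t$. The left side is at least $2^{\kappa q}/(q+1)^{O(1)}$, so $q\le(\log t)/\kappa+O(\log L)$.
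- Let $\xi=1/(4q)$, $\eta=\xi^3/16$ and $\beta=\eta^2/8$.
- Let $D=\lceil\ln(16t)/\gamma\rceil$, and let $\ell$ be least with $K_\ell(1-1/D)\le1/8$.
- Let the threshold for nearness be $\lambda=\min\{\gamma,3^{-\ell}/8\}$, and let $\ell'\ge\ell$ be least with $K_{\ell'}(1-\lambda)\le\eta$.

Thus $\ell'=O(\log(L/\gamma))$. We assume that $N\ge t^{\sigma/\kappa}(L/\gamma)^C$ for a sufficiently large constant $C$.

A *gadget* is a read-once formula of depth at most $\ell'$. A set $V$ of variables is *ample* if $|V|\ge(1-\lambda/2)N$. On an ample set, the correlation $\rho$ of Lemma 3.1 satisfies:

- $\rho\ge-(1-\gamma)$ for every pair in $P$;
- $\rho\ge1-3^{-\ell}/2$ for near pairs;
- $|\rho|\le1-\lambda$ for far pairs.

**Lemma 3.2** *For every ample $V$ and every $u\ge0$, some gadget $G$ over $V$ has $\langle u,G\rangle\ge\sqrt{Q(u)}/4$.*

**Proof:** Let $K^+$ consist of the terms of $K_\ell$ of degree at least $D$. Since $(1-1/D)^D\ge\frac14$, the other coefficients sum to at most $\frac12$. Thus $K^+(\rho)\ge\frac12\rho^{3^\ell}\ge\frac14$ for near pairs. For every pair, $K^+(\rho)\ge-(1-\gamma)^D\ge-1/(16t)$.

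The correlations form a Gram matrix, so all of its entrywise powers are positive semidefinite. We may therefore discard the low-degree terms:
$$\mathbf E\langle u,R_\ell\rangle^2\ge\sum_{x,x'}u(x)u(x')K^+(\rho(x,x'))\ge\frac{Q(u)}4-\frac{u(P)^2}{16t}.$$
Outcomes that are not read-once have probability at most $9^\ell/|V|\le1/(16t)$, so they contribute at most $u(P)^2/(16t)$. Some read-once outcome $G$ therefore has $\langle u,G\rangle^2\ge Q(u)/8$. If the inner product is negative, negate every leaf. ∎

The *margin* of a random formula $Y$ is $m(x)=\mathbf E\,Y(x)$. Call $Y$ *fair* if $m\ge0$ on $P$ and every far pair satisfies
$$|\mathbf E[Y(x)Y(x')]|\le2m(x)+2m(x')+4\eta.$$

**Lemma 3.3** *For every ample $V$ and $S\subseteq P$, there is a fair random gadget over $V$ with $m(S)\ge\eta\sqrt{\nu(S)}/8$.*

**Proof:** With probability $\eta$, use the random gadget given by Lemmas 3.2 and 2.2(a). Otherwise use $R_{\ell'}$ conditioned on being read-once. The latter has margin zero. The conditioning removes probability at most $\eta$, so its correlation on a far pair is at most $3\eta$ in absolute value. For the mixture this correlation is at most $4\eta$. ∎

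Fairness survives composition, even if each input is chosen after seeing the earlier ones.

**Lemma 3.4** *Suppose that $A$ is fair, $B$ is fair given each outcome of $A$, and $F$ is fair given each outcome of $(A,B)$. Then $Y=\mathrm{MAJ}(A,B,F)$ is fair.*

**Proof:** Unprimed quantities are evaluated at $x$ and primed ones at $x'$. Let $m_A,m_B,m_F$ be the margins, the last two conditional. Put $X=(A+B)/2$ and $I=(1-AB)/2$. Then $Y=X+IF$ and $|X|=1-I$, and
$$m=\tfrac12m_A+\tfrac12\mathbf E\,m_B+\mathbf E[Im_F]\ge0.$$
For a far pair, expanding $XX'$ gives
$$|\mathbf E[XX']|\le\tfrac12(m_A+m_A')+\tfrac34\mathbf E[m_B+m_B']+2\eta.$$
The other three terms of $\mathbf E[YY']$ have total absolute value at most
$$\mathbf E\big[(1-I)I'm_F'+(1-I')Im_F+II'(2m_F+2m_F'+4\eta)\big]\le2\,\mathbf E[Im_F+I'm_F']+4\eta\,\mathbf E I.$$
Finally, $4\eta\,\mathbf EI\le2\eta(1+\mathbf E\,m_B)\le2\eta+\frac14\mathbf E\,m_B$. Adding these bounds proves the lemma. ∎

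We now boost. For $0\le i\le a$ and $0\le j\le b$, put
$$s_j=\frac{2t}{2^b}\Big(\frac2{1+\xi}\Big)^j,\qquad \delta(i,j)=\beta(1-\xi)^{2j}\,\frac{w(i,j)}{w(a,b)}.$$
Define $s_{-1}$ by the same formula, and let $\delta=0$ if an index is $-1$. Call $(i,j)$ *terminal* if it is $(0,0)$ or has an index $-1$. At other pairs, Pascal's identity gives
$$\delta(i,j)=\delta(i-1,j)+\tfrac12(1-\xi)^2\delta(i,j-1).\tag{2}$$
Since $b\le a$, we have $w(i,j)\le w(a,j)\le w(a,b)$, and so $\delta(i,j)\le\beta$.

Let $z(i,j)=1$ at terminal pairs, and $z(i,j)=2z(i-1,j)+z(i,j-1)$ otherwise. Say that $V$ *has room for $z$ gadgets* if it remains ample after any $z3^{\ell'}$ variables are removed.

**Lemma 3.5** *Let $|S|\le s_j$, and let $V$ have room for $z(i,j)$ gadgets. There is a fair random read-once formula over $V$ with $m(S)\ge\delta(i,j)|S|$. It consists of at most $z(i,j)$ gadgets below at most $\max\{i+j,0\}$ levels of gates.*

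**Proof:** By induction on $i+j$. If an index is $-1$, any fair gadget suffices. For $(0,0)$, the choice of $q$ gives $\delta(0,0)^2s_0\le2\beta^2\le(\eta/8)^2$, so Lemma 3.3 suffices. That lemma also suffices if $\nu(S)\ge\eta|S|^2$, since it then gives $m(S)\ge\beta|S|$.

Assume none of these cases holds. We draw three formulas in turn, each on the variables not yet used. Draw $A$, and then $B$, from the inductive hypothesis for $(i-1,j)$ and $S$. Let $S'=\{x\in S:A(x)\ne B(x)\}$. If $|S'|\le s_{j-1}$, draw $F$ from the hypothesis for $(i,j-1)$ and $S'$. Otherwise let $F$ be any fair gadget.

The majority of the three is fair by Lemma 3.4. By (1),
$$m(S)=\tfrac12m_A(S)+\mathbf E\,\Phi(A),\qquad\text{where }\ \Phi(A)=\tfrac12m_B(S)+\mathbf E[m_F(S')\mid A].$$
It suffices to show that every outcome of $A$ satisfies
$$\Phi(A)\ge\big(\delta(i,j)-\tfrac12\delta(i-1,j)\big)|S|.\tag{3}$$
If $m_B(S)>2\beta|S|$, this follows from $\delta(i,j)\le\beta$. Otherwise, fairness of $B$ gives
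$$\mathbf E\Big[\Big(\sum_{x\in S}A(x)B(x)\Big)^2\,\Big|\,A\Big]\le\nu(S)+4|S|\,m_B(S)+4\eta|S|^2\le\xi^3|S|^2.$$
By Markov's inequality, with probability at least $1-\xi$,
$$(1-\xi)|S|/2\le|S'|\le(1+\xi)|S|/2\le s_{j-1}.$$
Hence $\mathbf E[m_F(S')\mid A]\ge\frac12(1-\xi)^2\delta(i,j-1)|S|$. Together with $m_B(S)\ge\delta(i-1,j)|S|$ and (2), this proves (3). ∎

These lemmas yield the fitting theorem.

**Theorem 3.6** *For each $\theta\in(0,\frac12]$ there is a constant $C\ge1$ with the following property. Let $t\ge1$, $L\ge2+\log t$, $0<\gamma\le\frac12$ and $N\ge t^{\sigma/\kappa}(L/\gamma)^C$. Let $P$ consist of at most $t$ instances in $\{\pm1\}^N$ with all distances at most $1-\gamma$. Then there are two read-once majority formulas on disjoint variables, both equal to $+1$ on $P$. Each has size at most $t^{\sigma/\kappa}(L/\gamma)^C$ and depth at most $(\log t)/\kappa+C\log(L/\gamma)$.*

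**Proof:** We have $s_b\ge t$ and $\delta(a,b)\ge\beta/2$. The recursion defining $z(a,b)$ reaches $(0,0)$ along $2^a\binom qb$ paths, and every internal node lies on one of them. Thus
$$z(a,b)\le(2q+1)2^a\tbinom qb\le t^{\sigma/\kappa}L^{O(1)}.$$
Let $V$ have room for $z(a,b)$ gadgets. Lemmas 3.5 and 2.2(b) give a random read-once formula over $V$ with margin at least $\beta/(2L)$ everywhere on $P$. Its size is at most $z(a,b)3^{\ell'}$, and its depth is at most $q+\ell'$.

Place such formulas at the leaves of a complete ternary tree of depth $\ell''$, drawing them in turn on unused variables. Given all earlier choices, each accepts any fixed $x\in P$ with probability at least $p=\frac12+\beta/(4L)$. By monotonicity, the root accepts $x$ with probability at least the $\ell''$-fold iterate of $p\mapsto3p^2-2p^3$.

This map increases a small bias geometrically, and sends an error probability $v$ to at most $3v^2$. So $\ell''=O(\log L)$ makes the error less than $1/t$, and some outcome accepts all of $P$.

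Repeat the construction on the unused variables. In total it uses at most $2z(a,b)3^{\ell'+\ell''}\le\lambda N/2$ variables, so there is always room. ∎

Majority formulas are odd functions, so we may multiply each instance by a desired label. Taking $\theta=\frac12$ gives $\kappa=\sigma=\frac32$. Thus, if $N$ is as above and distinct entries have distances in $[\gamma,1-\gamma]$, then *every* labeling is realized in size $t(L/\gamma)^{O(1)}$ and depth $\frac23\log t+O(\log(L/\gamma))$. By counting, some labeling of $t$ instances needs size $\Omega(t/\log N)$.

## 4 Universal identification sequences for majority formulas

In this section we first remove the restriction on distances, at the price of losing a few instances. We then construct two formulas that a short sequence cannot distinguish.

**Lemma 4.1** *Let $T$ consist of at most $t$ instances, let $L\ge2+\log t$ and $0<\epsilon\le\frac12$, and put $\gamma=1/(4\lceil L/\epsilon\rceil)$. One can discard at most $\epsilon t$ instances, and negate some of the rest, so that all remaining distances are at most $1-\gamma$.*

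**Proof:** Let $d^*(x,x')$ be the smaller of the distances from $x$ to $x'$ and to $-x'$. This is a pseudometric. Choose an unprocessed instance $y$, and let $B_i$ be the set of unprocessed instances with $d^*(x,y)\le i\gamma$.

Since $(1+\epsilon)^{L/\epsilon}\ge2^L>t$, some $i<\lceil L/\epsilon\rceil$ has $|B_{i+1}|\le(1+\epsilon)|B_i|$. Keep $B_i$, negating its members as needed to put them within distance $i\gamma<\frac14$ of $y$. Discard $B_{i+1}\setminus B_i$, and repeat.

At most $\epsilon t$ instances are discarded. Two instances kept in the same step have distance below $\frac12$. Two kept in different steps have $d^*>\gamma$, and hence distance below $1-\gamma$. ∎

**Lemma 4.2** *There is a constant $C_1\ge1$ with the following property. Let $t\ge1$, $L\ge2+\log t$, $0<\epsilon\le1/L$ and $W_0=t\epsilon^{-C_1}$. For any list of at most $t$ instances on $N\ge W_0^{\sigma/\kappa}$ variables, there are two read-once majority formulas on disjoint variables, of depth at most $(\log W_0)/\kappa$, that disagree on at most $\epsilon t$ instances.*

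**Proof:** Apply Lemma 4.1, noting that $L/\gamma\le8\epsilon^{-3}\le\epsilon^{-6}$. Then apply Theorem 3.6, taking $C_1=12C$. The two formulas are odd, so their agreement is unaffected by negating an instance. ∎

We can now prove the lower bound.

**Theorem 4.3** *Fix $\theta\in(0,\frac12]$, with $\kappa=2H(\theta)-\theta$ and $\sigma=H(\theta)+1-\theta$. For $1\le h\le n/4$, let $W=\min\{2^{\kappa h},n^{\kappa/\sigma}\}$. Then*
$$U_{\rm MAJ}(n,h)\ge\frac{2^hW}{(2+\log W)^{O(1)}}.$$

**Proof:** Given a sequence of $M$ instances, we construct a read-once formula
$$f=\mathrm{MAJ}\big(g_1,g_1',\mathrm{MAJ}(g_2,g_2',\ldots\mathrm{MAJ}(g_h,g_h',y)\ldots)\big),$$
where $y$ is a variable and $g_i,g_i'$ have depth at most $h-i$. Let $f'$ be obtained by negating $y$. The two formulas differ exactly when $g_i\ne g_i'$ for all $i$. They are inequivalent, because these subformulas are nonconstant and have disjoint variables.

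Say that an instance *survives* if all pairs chosen so far disagree on it. We must leave no survivor.

For fresh variables $v,v'$, one of the pairs $(v,v')$ and $(v,-v')$ removes at least half the survivors. This already shows that $U_{\rm MAJ}(n,h)\ge2^h$. Put $L=2+\log W$ and $k=\lceil C_1\log L\rceil$. If $h<k$ or $n<4k$, then $W=L^{O(1)}$ and we are done.

Otherwise, use pairs of literals for all $i>k$, leaving at most $M2^{k-h}$ survivors. At least $n/2$ variables remain. Divide them into $k$ blocks of $N=\lfloor n/(2k)\rfloor\ge2$ variables each. Set
$$W_0=\min\{2^{\kappa(h-k)},N^{\kappa/\sigma}\},\qquad \epsilon_1=1/L,\qquad\epsilon_{i+1}=\epsilon_i^{1+1/C_1},\qquad t_i=W_0\,\epsilon_i^{C_1}.$$
Then $W\ge W_0\ge W/L^{O(1)}$ and $t_{i+1}=\epsilon_it_i$.

Suppose that $M\le2^{h-k}t_1$. For $i=1,\ldots,k$, apply Lemma 4.2 with parameters $t_i,\epsilon_i$ to the survivors restricted to block $i$. This gives $g_i,g_i'$ of depth at most $h-k$ and leaves at most $t_{i+1}$ survivors. If there are already no survivors, use any two variables of the block.

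Since $(1+1/C_1)^k\ge2^{k/C_1}\ge L$, we have $\epsilon_{k+1}\le2^{-L}<1/W$. Hence $t_{k+1}<1$, and the sequence does not distinguish $f$ from $f'$. Therefore $U_{\rm MAJ}(n,h)>2^{h-k}t_1\ge2^hW/L^{O(1)}$. ∎

**Corollary 4.4** *Let $1\le h\le n/4$. If $h\ge\frac23\log n$, then $U_{\rm MAJ}(n,h)$ is within a factor $(\log n)^{O(1)}$ of $n2^h$. If $n\ge3^h$, then it is $\Omega((3+2\sqrt2)^h/h^{O(1)})$ and $O(6^h\log n)$.*

**Proof:** In the first case take $\theta=\frac12$, so that $W=n$. In the second take $\theta=\sqrt2-1$. Then $2^\kappa=(1+1/\sqrt2)^2$, and $W=2^{\kappa h}$ because $\sigma\le\log3$. Lemma 2.1 gives the upper bounds. ∎

## 5 Universal identification sequences for NAND formulas

We now use truth values $0,1$ and write $\bar Y=Y-\psi$. Since $\psi+\psi^2=1$, the counterpart of (1) for $Y=\mathrm{NAND}(A,B)$ is
$$\bar Y=-\psi\bar A-A\bar B.\tag{4}$$

The new difficulty is that we cannot negate leaves. As a substitute, let $Z$ be a uniform variable from $V$ with probability $2\psi/\sqrt5$, and otherwise the NAND of two independent uniform variables. If $x$ has *density* (fraction of ones) $p$ on $V$, then
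$$\mathbf E\,Z(x)=\frac{2\psi p+1-p^2}{\sqrt5}=\psi-\frac{(p-\psi)^2}{\sqrt5}.\tag{5}$$
So on *every* instance, a complete NAND tree over independent copies of $Z$ has mean at most $\psi$ if its depth is even, and at least $\psi$ if its depth is odd.

Suppose the inputs of a NAND gate are two independent pairs of bits, each pair having means $\psi$ and correlation coefficient $\rho$. The output pair has means $\psi$, variances $\psi^3$ and correlation $2\psi^2\rho+\psi^3\rho^2=\rho-\psi^3\rho(1-\rho)$. Let $K_\ell$ now denote the iterates of this map. The decay bound of Lemma 3.1 holds for the same reason, and $|K_\ell(\rho)|\le K_\ell(|\rho|)$.

Fix $\theta\in[\frac12,\psi]$ and redefine
$$\kappa=2H(\theta)-(2-\theta)\log\phi,\qquad\sigma=H(\theta).$$
Again $0<\kappa\le\sigma$. Given $t\ge1$ and $L\ge2+\log t$, choose the parameters as follows.

- Let $w(i,j)=\binom{i+j}j\psi^{i+j}$. Let $q\ge9$ be least such that $b=\lfloor\theta q\rfloor$ and $a=q-b$ satisfy $\phi^bw(a,b)^2\ge t$. Then $q\le(\log t)/\kappa+O(\log L)$.
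- Let $\xi=1/(4q)$, $\eta=\xi^3/16$ and $\beta=\eta^2/32$.
- Let $D$ be least with $(2/3)^D\le1/(100t)$, and let $\ell$ be least with $K_\ell(1-1/D)\le1/16$.
- Let $\lambda=2^{-\ell}/100$, and let $\ell'\ge\ell$ be least with $K_{\ell'}(1-\lambda)\le\eta$.
- Let $\omega=c_0\eta\lambda2^{-\ell'}$ for a sufficiently small absolute constant $c_0$.

Assume $N\ge t^{\sigma/\kappa}L^C$ with $C$ large. A *gadget* now has depth at most $\ell'+3$, and $V$ is *ample* if $|V|\ge(1-\omega)N$. Let $P$ consist of at most $t$ instances whose densities are within $2\omega$ of $\psi$.

**Lemma 5.1** *For every ample $V$, every $u\ge0$ and each sign $e=\pm1$, some gadget $G$ over $V$ has $e\langle u,\bar G\rangle\ge\sqrt{Q(u)}/8$.*

**Proof:** Let $R$ be the complete NAND tree of depth $\ell$ with independent uniform leaves $v_i\in V$. For $x$ of density $p$ on $V$, put $\chi_x(v)=(x_v-p)/\sqrt{p(1-p)}$, and expand
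$$R(x)=\sum_Jc_J(x)\prod_{i\in J}\chi_x(v_i),$$
where $J$ ranges over sets of leaves. Terms with different $J$ are orthogonal, even for different instances.

The sign of $c_J(x)$ does not depend on $x$. Indeed, constant coefficients and the coefficients of a leaf are positive. Every other coefficient of a gate is minus the product of one coefficient from each input.

Let $R^+$ be the part with $|J|\ge D$. The correlation $\rho=\mathbf E[\chi_x\chi_{x'}]$ is at least $-\sqrt{(1-p)(1-p')/(pp')}\ge-\frac23$. Since the products $c_J(x)c_J(x')$ are nonnegative and sum to at most 1,
$$\Gamma(x,x'):=\mathbf E[R^+(x)R^+(x')]=\sum_{|J|\ge D}c_J(x)c_J(x')\rho^{|J|}\ge-\frac1{100t}.$$

The variance of $R(x)$ is $\psi^3\pm O(2^\ell\omega)$. The sum $\sum_{J\ne\emptyset}c_J(x)^2(1-1/D)^{|J|}$ is the output covariance when each pair of leaf bits has means $p$ and correlation $1-1/D$. It is therefore at most $\psi^3/16+O(2^\ell\omega)$. It follows that $\Gamma(x,x)\ge\frac34\psi^3-O(2^\ell\omega)\ge0.1$.

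For a near pair,
$$\mathbf E(R^+(x)-R^+(x'))^2\le\Pr[R(x)\ne R(x')]\le2^\ell(\lambda+\omega)\le0.02,$$
so $\Gamma(x,x')\ge0.09$. Hence $\mathbf E\langle u,\bar R\rangle^2\ge\mathbf E\langle u,R^+\rangle^2\ge0.08\,Q(u)$. Outcomes with a repeated variable contribute at most $0.01\,Q(u)$. So some read-once $R$ has $|\langle u,\bar R\rangle|\ge\sqrt{Q(u)}/4$.

If the sign is $e$, we are done. Otherwise let $B$ be either $Z$ or the NAND of two copies of $Z$, chosen so that $e\,\mathbf E\bar B\le0$ everywhere. By (4), $G=\mathrm{NAND}(R,B)$ has $e\,\mathbf E\langle u,\bar G\rangle\ge\psi\sqrt{Q(u)}/4$. Conditioning on $G$ being read-once loses at most $O(2^\ell\sqrt t/N)\sqrt{Q(u)}$, which leaves the stated bound. ∎

Call a random formula $Y$ *$(e,d)$-fair* if its margin $m=e\,\mathbf E\bar Y$ is nonnegative on $P$ and every far pair satisfies
$$|\mathbf E[\bar Y(x)\bar Y(x')]|\le d\,(m(x)+m(x'))+4\eta.$$

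**Lemma 5.2** *(a) For every ample $V$, every $S\subseteq P$ and each $e$, there is an $(e,0)$-fair random gadget over $V$ with $m(S)\ge\eta\sqrt{\nu(S)}/32$.*

*(b) If $A$ is $(-e,d)$-fair, and $B$ is $(-e,d)$-fair given each outcome of $A$, then $\mathrm{NAND}(A,B)$ is $(e,d+1)$-fair.*

**Proof:** (a) Let $G_0$ be a complete tree of depth $\ell'$ or $\ell'+1$ over copies of $Z$, conditioned on being read-once. By (5), one of the two depths gives margin at least $-O(4^{\ell'}/N)$ everywhere.

For a far pair, $Z(x)\ne Z(x')$ with probability at least $0.55(\lambda-\omega)$. This pair of bits is thus within total variation distance $O(\omega)$ of a pair with means $\psi$ and correlation in $[-\psi,1-\lambda]$. Hence
$$|\mathbf E[\bar G_0(x)\bar G_0(x')]|\le\psi^3\eta+O(2^{\ell'}\omega+4^{\ell'}/N)\le\eta.$$

Use $G_0$ with probability $1-\eta$, and otherwise the gadget from Lemmas 5.1 and 2.2(a). The latter contributes at least $\eta/(16\sqrt t)$ to each margin and at least $\eta\sqrt{\nu(S)}/16$ to $m(S)$. Since $N$ is large, $G_0$ cancels at most half of each contribution.

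(b) By (4), $m=\psi m_A+\mathbf E[Am_B]\ge0$. Expanding the product for a far pair gives
$$|\mathbf E[\bar Y\bar Y']|\le\psi^2d(m_A+m_A')+(d+1)\mathbf E[Am_B+A'm_B']+4\eta(\psi^2+\mathbf EA).$$
Now use $\mathbf EA\le\psi+m_A$ and $4\eta\le\psi$. ∎

**Theorem 5.3** *For each $\theta\in[\frac12,\psi]$ there is a constant $C$ with the following property. Let $t\ge1$, $L\ge2+\log t$ and $N\ge t^{\sigma/\kappa}L^C$. For any list of at most $t$ instances in $\{0,1\}^N$, there are two read-once NAND formulas on disjoint variables, of depth at most $(\log t)/\kappa+C\log L$, such that each instance is rejected by at least one of them.*

**Proof:** Let $P$ consist of the instances with density within $2\omega$ of $\psi$. Put
$$s_j=2t\psi^b\Big(\frac\phi{1+\xi}\Big)^j,\qquad\delta(i,j)=\frac{\beta(1-\xi)^{2j}\,w(i,j)}{(q+1)\,w(a,b)},$$
with the conventions of Section 3 for an index $-1$. At nonterminal pairs,
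$$\delta(i,j)=\psi\delta(i-1,j)+\psi(1-\xi)^2\delta(i,j-1).\tag{6}$$
Both $a/q$ and $b/q$ are at most $\psi$, and $\binom{i+j}j(a/q)^i(b/q)^j\le1$. Thus
$$w(i,j)\le(\psi q/a)^a(\psi q/b)^b\le(q+1)w(a,b),$$
and so $\delta(i,j)\le\beta$.

We claim the counterpart of Lemma 3.5. For either $e$ and any $|S|\le s_j$, there is an $(e,\max\{i+j,0\})$-fair formula with $m(S)\ge\delta(i,j)|S|$. It uses at most $z(i,j)$ gadgets, where now $z(i,j)=z(i-1,j)+z(i,j-1)$, and we reserve $2^{\ell'+3}$ variables for each.

Lemma 5.2(a) handles terminal pairs, since $\delta(0,0)^2s_0\le2\beta^2\le(\eta/32)^2$. It also handles sets with $\nu(S)\ge\eta|S|^2$.

In the remaining case, draw $A$ for $(i-1,j)$, $S$ and sign $-e$. Let $S'=\{x\in S:A(x)=1\}$. On the unused variables, draw $B$ for $(i,j-1)$, $S'$ and sign $-e$ if $|S'|\le s_{j-1}$. Otherwise let $B$ be any $(-e,0)$-fair gadget. Then $\mathrm{NAND}(A,B)$ has the required fairness, and
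$$m(S)=\psi m_A(S)+\mathbf E\,m_B(S').$$
If $m_A(S)>2\beta|S|$, this is at least $\beta|S|$. Otherwise,
$$\mathbf E(|S'|-\psi|S|)^2\le(5\eta+4q\beta)|S|^2\le\psi^2\xi^3|S|^2.$$
So with probability at least $1-\xi$, the size $|S'|$ lies between $(1-\xi)\psi|S|$ and $(1+\xi)\psi|S|\le s_{j-1}$. Equation (6) now proves the claim.

We have $s_b\ge t$, $\delta(a,b)\ge\beta/(2q+2)$ and $z(a,b)\le(q+1)\binom qb\le t^{\sigma/\kappa}L^{O(1)}$. With $e=-1$, Lemma 2.2(b) gives a random formula with mean at most $\psi-L^{-O(1)}$ throughout $P$. On instances outside $P$, equation (5) shows that $Z$ over any ample set, conditioned on being read-once, has mean at most $\psi-\omega^2/3$.

Amplify these two random formulas separately, as in Theorem 3.6, using complete NAND trees of even depth. Two levels form a monotone function with amplification function $1-(1-p^2)^2$. Its iterates take $\psi-v$ below $1/t$ in $O(\log(1/v)+\log L)$ steps [12]. So $O(\log L)$ levels give one formula that rejects $P$ and another that rejects the other instances. They use at most $t^{\sigma/\kappa}L^{O(1)}\le\omega N$ variables in total. ∎

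**Theorem 5.4** *Fix $\theta\in[\frac12,\psi]$, with $\kappa,\sigma$ as in this section. For $1\le h\le n/4$, let $W=\min\{2^{\kappa h},n^{\kappa/\sigma}\}$. Then*
$$U_{\rm NAND}(n,h)\ge\frac{\phi^hW}{(2+\log W)^{O(1)}}.$$

**Proof:** We may assume $h\ge3$. Given $M$ instances, we construct
$$f=\mathrm{NAND}\big(g_1,\mathrm{NAND}(g_2,\ldots\mathrm{NAND}(g_{h-1},y)\ldots)\big),$$
and obtain $f'$ by replacing $y$ with another reserved variable. These formulas are inequivalent, but they differ only where every $g_i$ is 1. An instance *survives* if all the $g_i$ chosen so far accept it.

For $3\le i\le h-1$, let $g_i$ be a read-once outcome of $Z$ on the unused variables. At least $n/2$ variables remain throughout. By (5), each $g_i$ can be chosen to keep at most a fraction $\psi+O(1/n)$ of the survivors. Since $h\le n/4$, this leaves $O(M\psi^h)$ survivors.

Put $L=2+\log W$. If $M\le\phi^hW/L^{C'}$ for a large enough constant $C'$, then either no instance survives or Theorem 5.3 supplies $g_1,g_2$ of depth at most $h-2$ that remove all survivors. In the former case any two unused variables serve. ∎

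**Corollary 5.5** *Let $1\le h\le n/4$. If $h\ge1.05\log n$, then $U_{\rm NAND}(n,h)$ is within a factor $(\log n)^{O(1)}$ of $n\phi^h$. If $n\ge2^h$, then it is $\Omega((1+\sqrt\psi)^{2h}/h^{O(1)})$ and $O((2\phi)^h\log n)$.*

**Proof:** In the first case take $\theta=\psi$. Then $\kappa=\sigma=H(\psi)>0.959$, so $W=n$. In the second take $\theta=1/(1+\sqrt\psi)$. Then $2^\kappa=(\psi+\sqrt\psi)^2$, and $W=2^{\kappa h}$ because $\sigma\le1$. Lemma 2.1 gives the upper bounds. ∎

## 6 Summary

We have determined the optimal length of universal identification sequences for both classes of [8], up to polylogarithmic factors. This holds at all depths up to $n/4$, starting from $\frac23\log n$ for majority formulas and from $1.05\log n$ for NAND formulas. In these ranges, no choice of instances is substantially better than a random sample from the fixed-point distribution.

For shallower formulas we have not determined the exponent. In particular, when $n=3^h$, it remains open whether the base for majority formulas is $6$ or some smaller number that is at least $3+2\sqrt2$.
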